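# Well-Conditioned Eigenvalues Survive Gaussian Noise: Singular Pencils and Quantum Subspace Diagonalization without Thresholding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum subspace diagonalization (QSD) produces a generalized eigenvalue problem whose noise far exceeds its distance to singularity. A worst-case perturbation of that size can destroy every eigenvalue, and the usual remedy is truncation at a threshold tuned to the noise. We show that suitable random noise leaves the wanted eigenvalues in place without truncation.

Our first theorem applies to every square analytic matrix function, regular or singular. Under independent, identically distributed Gaussian noise in the entries, of spectral norm about $\eta$, the perturbed problem has, with probability close to one, an eigenvalue within $O(\kappa\eta)$ of any given eigenvalue of condition number $\kappa$. The bound is dimension-free and sharp, and it needs no gap and no limit on the noise level.

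Our second theorem concerns real-time QSD of dimension $n$ with Gaussian Toeplitz noise of entrywise size $\sigma$. Suppose that $\sigma$ is below an inverse polynomial bound and that the target levels are separated by a logarithmic multiple of $1/n$. Then the untruncated pencil yields ground and excited energies with two-sided error $\widetilde O(\sigma/(p_*\sqrt n))$. The selection rule uses only a lower bound $p_*$ on the overlaps. A weaker bound holds when a single measured number is random and all other errors are adversarial.

## 1. Introduction

Perturbation theory for matrix pencils stops at the distance to singularity, and QSD operates well beyond it. Epperly, Lin, and Nakatsukasa [6] explained why the method can still work when the small eigenvalues of the overlap matrix are discarded first. They also tried solving the noisy problem as it stands and sorting the true eigenvalues from the false ones afterwards. None of their sorting rules was reliable, and they recommended thresholding.

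This article develops a theory for the second approach. It requires a quantitative form of an observation of Wilkinson [22]: the eigenvalues of a singular pencil are discontinuous functions of the data, yet most perturbations hardly move them. We prove such a statement for all square eigenvalue problems under Gaussian noise, and then treat the structured noise of QSD.

**Notation.** The norm $\|\cdot\|$ is Euclidean or spectral, $\|\cdot\|_F$ is the Frobenius norm, and $e_j$ is a coordinate vector. The letters $C,c$ denote positive absolute constants that may change between occurrences; $C_s$ may depend on $s$. We write $\mathbb E[X;\mathcal G]$ for $\mathbb E[X\mathbf 1_{\mathcal G}]$, and $\widetilde O$ hides logarithms.

### 1.1. The noisy QSD eigenvalue problem

Let $\widehat H$ be a Hermitian matrix, scaled so that $\|\widehat H\|\le1$, and let $\varphi_0$ be a unit vector. We use unit time steps. For $n=2k+1$, put

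$$K=\big[e^{ij\widehat H}\varphi_0\big]_{j=-k}^{k},\qquad H=K^*\widehat HK,\qquad S=K^*K. \tag{1.1}$$

Both $H$ and $S$ are Hermitian Toeplitz, and $e_0$ is the *middle* coordinate vector. A quantum computer returns Hermitian estimates $\widetilde H=H+\Delta_H$ and $\widetilde S=S+\Delta_S$.

Typically $\widetilde S$ is indefinite, and the pair $(\widetilde H,\widetilde S)$ has eigenvalues far below the ground-state energy. Two questions arise.

- **Survival.** Are the true energies still among its eigenvalues, up to a small error?
- **Identification.** Can they be recognized without knowing the noise level?

### 1.2. Obstacles and earlier work

For arbitrary perturbations, survival fails. Wilkinson's pencil $\operatorname{diag}(2-z,0)$ has the eigenvalue $2$, but

$$\begin{bmatrix}2-z&\epsilon(a-z)\\ \epsilon(b-z)&0\end{bmatrix}$$

has the eigenvalues $a$ and $b$ for every $\epsilon\ne0$.

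De Terán, Dopico, and Moro [4] derived first-order expansions for generic perturbations of singular pencils. Lotz and Noferini [14] found the distribution of the first-order term for random perturbations. Randomized solvers for singular problems are developed and analyzed in [7, 11, 12]. First-order results describe the limit of vanishing noise for a fixed pencil. That limit does not describe QSD, where $S$ has eigenvalues above, near, and below the noise level.

Error analyses of QSD have concentrated on the truncated problem. With noise of norm $\eta$, the bound in [6] is of order $\eta^{1/(1+\alpha)}$ for a parameter $\alpha\in[0,1/2]$, under a gap assumption on the spectrum of $S$. Kirby [10] proved an upper bound linear in $\eta$ and a two-sided bound of order $\sqrt\eta$. Further analyses of thresholding appear in [9, 13, 17], and spurious roots are studied in [8, 16].

### 1.3. Overview and main results

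Our first result establishes survival for every pencil. Theorem 2.1 also covers nonlinear problems and defective eigenvalues.

**Informal Theorem 1.1.** *Let $A,B\in\mathbb C^{n\times n}$ be arbitrary. Let $x,y$ be unit right and left null vectors of $A-\lambda B$, with $|\lambda|\le1$ and $\gamma=|y^*Bx|>0$. Add independent centered Gaussian noise of variance $\sigma^2$ to each entry of $A$ and $B$. If $R=t\sigma\sqrt n/\gamma\le1$, then the perturbed pencil has an eigenvalue within $R$ of $\lambda$ with probability at least $1-C_st^{-s}$. Here $s$ is any positive number below $1$ for real noise, or below $2$ for complex noise.*

The condition number is $1/\gamma$, and the noise has spectral norm of order $\sigma\sqrt n$. Thus the familiar first-order estimate holds in probability, whatever the rest of the pencil looks like. Neither the scale nor the limiting tail exponent can be improved (Proposition 2.3).

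For identification, assign to each real eigenpair $(\lambda_j,c_j)$ of $(\widetilde H,\widetilde S)$ the *weight*

$$w_j=\frac{|e_0^*\widetilde Sc_j|^2}{|c_j^*\widetilde Sc_j|}. \tag{1.2}$$

> **Algorithm 1 (QSD without thresholding).** The inputs are $\widetilde H$, $\widetilde S$, and an overlap bound $p_*$.
> 1. Compute the real eigenvalues of $(\widetilde H,\widetilde S)$ in $[-2,2]$ and their weights.
> 2. Scan them in increasing order, keeping a running sum of the weights.
> 3. Whenever the sum reaches $p_*/2$, output the current eigenvalue $\lambda$, reset the sum to zero, and resume after $\lambda+1/n$.

The weight is the magnitude of a residue, and discarding poles with small residues is established practice in rational approximation [15]. Related filters are used in lattice field theory [1]. The numerator and denominator of (1.2) correspond to the two scores tested separately in the supplement of [6], except that we use the middle row of $\widetilde S$ in place of the first. Our contribution is the guarantee.

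**Informal Theorem 1.2.** *Suppose each of the lowest $J$ energies present in $\varphi_0$ has squared overlap at least $p_*$ and is separated from the other energies present by $\Delta E\le1$. Let the noise be Gaussian Hermitian Toeplitz with entrywise standard deviation $\sigma$, and put*

$$\omega=\max\Big\{\frac{4\sigma\log(8n/\delta)}{\sqrt n},\ e^{-n\Delta E/100}\Big\}.$$

*Assume that $\omega$ is smaller than $(\delta p_*/n)^2$ by a sufficient polylogarithmic factor. Then, with probability at least $1-(J+1)\delta$, the first $J$ outputs of Algorithm 1 approximate these energies to within $C\omega\log^3(1/\omega)/(\delta p_*)$.*

The formal statements are Theorem 4.1 and Corollary 4.2. They also recover overlaps and eigenvectors, and they cover a second noise model that allows systematic errors. The Gaussian Toeplitz model is of the kind used in the experiments of [6], which left excited states and eigenvectors open.

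Section 2 treats general eigenvalue problems, and section 3 treats Hermitian pairs with structured noise. Section 4 applies the latter theory to QSD. Section 5 gives an identification result for general singular pencils.

## 2. Perturbation Analysis for General Eigenvalue Problems

Let $\mathbb D=\{z:|z-\lambda|\le R\}$, and let $P(z)$ be an $n\times n$ matrix function analytic near $\mathbb D$. Its determinant may vanish identically. The noise is a finite sum

$$N(z)=\sum_i\phi_i(z)G_i .$$

The scalar functions $\phi_i$ are analytic near $\mathbb D$ and not all zero. The $G_i$ are independent matrices with independent standard Gaussian entries, either all real ($\beta=1$) or all complex ($\beta=2$). Put

$$\eta=\sqrt n\,\max_{|z-\lambda|=R}\Big(\sum_i|\phi_i(z)|^2\Big)^{1/2}.$$

Almost surely $\det(P+N)\not\equiv0$, and its zeros are the perturbed eigenvalues.

**Theorem 2.1.** *Let $x(z)$ be a column vector and $y(z)$ a row vector, both analytic near $\mathbb D$ and of norm at most one on $\partial\mathbb D$. Suppose that $P(z)x(z)$ and $y(z)P(z)$ vanish to order at least $m\ge1$ at $\lambda$, and that*

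$$\gamma=\lim_{z\to\lambda}\frac{|y(z)P(z)x(z)|}{|z-\lambda|^m}>0 .$$

*Then, for $0<s<\beta$,*

$$\mathbb P\{P+N\text{ has no eigenvalue in }\mathbb D\}\le C_s\Big(\frac{\eta}{\gamma R^m}\Big)^s .$$

For constant null vectors and $m=1$, we have $\gamma=|yP'(\lambda)x|$. Taking $P=A-zB$ and $N=\sigma(G_0-zG_1)$ gives Informal Theorem 1.1. For any finite eigenvalue of a square matrix polynomial, the Smith form supplies suitable $x,y$, with $m$ any of its nonzero partial multiplicities.

### 2.1. A bound for the parallel sum

The proof uses the parallel sum $P(P+N)^{-1}N$. Its entries are of the size of the noise, uniformly in $P$.

**Lemma 2.2.** *Let $P\in\mathbb C^{n\times n}$. Let the entries of $N$ be independent copies of a centered Gaussian vector in $\mathbb C\cong\mathbb R^2$ with second absolute moment $\sigma^2>0$. Put $\beta=2$ if this law is rotation invariant and $\beta=1$ otherwise. For unit vectors $x,y$ and $0<s<\beta$,*

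$$\mathbb E\,|y^*P(P+N)^{-1}Nx|^s\le C_s(\sigma\sqrt n)^s .$$

*Proof.* Scale so that $\sigma=1$. The matrix $T=P+N$ is almost surely invertible. By splitting $x$ and $y$ into real and imaginary parts, we may assume that they are real. The law of $N$ is invariant under real orthogonal transformations on either side, so we may take $x=y=e_1$.

We use the standard fact that all $L^q$ norms, $0<q<\infty$, of the length of a centered Gaussian vector are comparable, with constants independent of dimension and covariance.

*Step 1: the inverse.* This step follows Sankar, Spielman, and Teng [18]. Let $w$ be a unit normal to columns $2,\dots,n$ of $T$, chosen as a function of those columns. The first row of $T^{-1}$ has norm $1/|w^*Te_1|$.

Given those columns, $w^*Te_1$ is Gaussian with total variance one. It has variance at least $1/2$ in some real direction, and it is rotation invariant about its mean if $\beta=2$. Hence

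$$\mathbb P\{\|u^TT^{-1}\|>t\}\le2t^{-\beta} \tag{2.1}$$

for $u=e_1$, and by invariance for every real unit vector $u$.

Fix $q\in(s,\beta)$ and let $g$ be an independent real standard Gaussian vector. Averaging in the two possible orders gives

$$\mathbb E\|T^{-1}\|_F^q\le C_q\,\mathbb E\|g^TT^{-1}\|^q\le C_q\,\mathbb E\|g\|^q\le C_qn^{q/2}. \tag{2.2}$$

*Step 2: the first column.* The row vector $\zeta=e_1^TPT^{-1}$ satisfies $\zeta Te_j=P_{1j}$ for $j\ge2$. These equations confine it to an affine line determined by columns $2,\dots,n$ of $N$. Thus $\zeta^*$ lies in a subspace of dimension at most two that is independent of $Ne_1$.

Let $\chi_1$ be the length of the projection of $Ne_1$ onto this subspace. Then

$$|\zeta Ne_1|\le\chi_1\|\zeta\|.$$

Conditionally, $\chi_1$ is the length of a centered Gaussian vector with second moment at most two. All its moments are therefore bounded independently of $n$ and $P$.

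*Step 3: the first row.* Write $\zeta=e_1^T-hT^{-1}$, where $h=e_1^TN$. Let $T_-$ and $I_-$ consist of rows $2,\dots,n$ of $T$ and $I$, and choose a unit vector $v\in\ker T_-$ as a function of $T_-$. Since $T_-T^{-1}=I_-$, the matrix

$$X=(I-vv^*)T^{-1}=T_-^{+}I_-$$

depends only on $T_-$; here ${}^+$ denotes the pseudoinverse. Consequently

$$\|hT^{-1}\|\le\|hX\|+|hv|\,\|T^{-1}\|\le\chi_2\|T^{-1}\|_F,\qquad \chi_2=\frac{\|hX\|}{\|X\|_F}+|hv|,$$

with the fraction omitted when $n=1$. The row $h$ is independent of $(X,v)$, so all moments of $\chi_2$ are bounded as well.

We have shown that

$$|e_1^TPT^{-1}Ne_1|\le\chi_1\big(1+\chi_2\|T^{-1}\|_F\big).$$

Hölder's inequality and (2.2) finish the proof. ∎

### 2.2. Proof of Theorem 2.1

Set

$$F(z)=yP(P+N)^{-1}Nx=yPx-(yP)(P+N)^{-1}(Px).$$

Suppose that $P+N$ has no eigenvalue in $\mathbb D$. Then $F$ is analytic near $\mathbb D$, and the last term vanishes to order at least $2m$ at $\lambda$. Thus $F(z)/(z-\lambda)^m$ is analytic and has modulus $\gamma$ at $\lambda$. The $s$th power of its modulus is subharmonic, so

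$$(\gamma R^m)^s\le\frac1{2\pi}\int_0^{2\pi}|F(\lambda+Re^{i\theta})|^s\,d\theta .$$

The integral is defined almost surely, whether or not $\mathbb D$ contains an eigenvalue. Lemma 2.2 applies at all but finitely many points of the circle, so the integral has expectation at most $C_s\eta^s$. Markov's inequality gives the theorem. ∎

Working with fractional moments of an inverse is an idea of Aizenman and Molchanov [2].

### 2.3. Sharpness

The following example realizes the heavy-tailed behavior that Lotz and Noferini [14] found at first order.

**Proposition 2.3.** *Let $n\ge2$, $P(z)=\gamma(\lambda-z)e_1e_1^T$, and $N=\sigma G$. For every $t\ge1$, the probability that $P+N$ has no eigenvalue within $t\sigma\sqrt n/\gamma$ of $\lambda$ is at least $ct^{-\beta}$.*

*Proof.* There is one finite eigenvalue, at distance $\sigma/(\gamma|(G^{-1})_{11}|)$ from $\lambda$. As in Step 1 above, this distance is distributed as $\sigma|g|/(\gamma|w_1|)$, where $w$ is a uniform unit vector and $g$ is an independent standard Gaussian. The event $\{|g|>1,\ |w_1|\le1/(t\sqrt n)\}$ has probability at least $ct^{-\beta}$. ∎

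## 3. Perturbation Analysis for Hermitian Pairs

Toeplitz noise has only $O(n)$ degrees of freedom, so Lemma 2.2 does not apply to it. In its place we use the semidefiniteness of $S$. This also gives control of the weights.

### 3.1. The noise models

Fix $V_1,\dots,V_M\in\mathbb C^{n\times r}$ with $\sum_lV_lV_l^*=I$, and positive numbers $\rho,\eta$ with $\rho\eta\ge1$.

**Assumption 3.1.** The noise has the form

$$\Delta_H=\sum_lV_l(d_lI+X_l)V_l^*,\qquad \Delta_S=\sum_lV_lY_lV_l^*,$$

with random real $d_l$ and random Hermitian $X_l,Y_l$. Each $d_l$ has a conditional density at most $\rho$ given all the other variables. Almost surely, $\det(\widetilde H-z\widetilde S)$ has $n$ distinct roots.

Let $\mathcal G$ be the event that $\|d_lI+X_l\|\le\eta$ and $\|Y_l\|\le\eta$ for every $l$. On $\mathcal G$, both noise matrices have norm at most $\eta$. Define

$$[v]=\sum_l\|V_l^*v\|,\qquad \nu=Mr\rho\eta .$$

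Then $\|v\|\le[v]\le\sqrt M\|v\|$ and $\nu\ge n$. We use two special cases.

**Model A (one random number).** Take $M=1$, $r=n$, and $V_1=I$. Only a multiple of the identity in $\Delta_H$ needs to be random. In QSD this is the error in the measured value of $\varphi_0^*\widehat H\varphi_0$. All other errors may be fixed adversarially beforehand, subject to the distinct-root condition.

**Model B (Gaussian Toeplitz noise).** Let $(\Delta_H)_{ab}=t_{b-a}$, where $t_{-j}=\overline{t_j}$ and $t_0,\dots,t_{n-1}$ are independent centered Gaussians of variance $\sigma^2$. Here $t_0$ is real and the others are circular complex. Let $\Delta_S$ be an independent copy, whose diagonal may be set to zero.

To put Model B in the required form, we use circulant embedding, as Sen and Virág [19] did for random Toeplitz matrices. Take $M=2n-1$, $r=1$, $\theta_l=2\pi l/M$, and

$$(V_l)_j=M^{-1/2}e^{-ij\theta_l},\qquad d_l=\sum_{|j|<n}t_je^{-ij\theta_l}.$$

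Fourier inversion gives $\Delta_H=\sum_ld_lV_lV_l^*$, and the $d_l$ are independent real Gaussians of variance $M\sigma^2$. The corresponding $Y_l$ are Gaussian with variance at most $M\sigma^2$. We may therefore take

$$\rho=\frac1{\sigma\sqrt n},\qquad \eta=2\sigma\sqrt{n\log(8n/\delta)}, \tag{3.1}$$

and a union bound gives $\mathbb P(\mathcal G)\ge1-\delta$.

For the pair (1.1), the distinct-root condition holds whenever the free real parameters of the two noisy Toeplitz matrices have a joint density, as in Model B. Indeed, $\det\widetilde S$ times the discriminant is a polynomial in those parameters. It is nonzero when $\widetilde S=I$ and $\widetilde H$ is irreducible tridiagonal.

### 3.2. Spectral averaging

The next lemma adapts the spectral averaging of Wegner [21] and Simon–Wolff [20] to indefinite pairs.

**Lemma 3.2.** *Let $T,B$ be Hermitian, with $B$ invertible, and let $V\in\mathbb C^{n\times r}$. Suppose that $B\succ0$, or that $(T+dVV^*,B)$ has distinct eigenvalues for some $d$. Let $(\lambda_j(d),c_j(d))$ be its real eigenpairs, normalized by $|c_i^*Bc_j|=\delta_{ij}$. For measurable $\psi\ge0$,*

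$$\int_{\mathbb R}\sum_j\psi(\lambda_j(d))\,\|V^*c_j(d)\|^2\,\mathrm dd\le r\int_{\mathbb R}\psi(\lambda)\,\mathrm d\lambda .$$

*Proof.* Away from finitely many $d$, the eigenvalues form analytic branches. This follows from Rellich's theorem in the first case and from the nonvanishing of the discriminant in the second. Differentiating the eigenvalue equation along a real branch gives $|\lambda_j'|=\|V^*c_j\|^2$.

By the area formula, the left side equals $\int\psi(\lambda)\,\#\{(j,d):\lambda_j(d)=\lambda\}\,\mathrm d\lambda$. The count is at most the number of roots in $d$, with multiplicity, of $\det(T+dVV^*-\lambda B)$. This polynomial has degree at most $r$ and is nonzero for all but finitely many $\lambda$. ∎

From now on, $(\lambda_j,c_j)$ are the real eigenpairs of $(\widetilde H,\widetilde S)$, normalized by $|c_j^*\widetilde Sc_j|=1$. Apply the lemma to each $d_l$, conditionally on the other variables, and sum over $l$. This gives

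$$\eta\,\mathbb E\sum_j\psi(\lambda_j)\|c_j\|^2\le\nu\int\psi . \tag{3.2}$$

On $\mathcal G$, Cauchy–Schwarz shows that $|v^*\Delta c|^2\le\eta^2[v]\sum_l\|V_l^*v\|\|V_l^*c\|^2$ for $\Delta\in\{\Delta_H,\Delta_S\}$. So, for any deterministic measurable vector function $v(\lambda)$, the lemma also gives

$$\mathbb E\Big[\sum_j|v(\lambda_j)^*\Delta c_j|^2;\mathcal G\Big]\le r\rho\eta^2\int[v(\lambda)]^2\,\mathrm d\lambda . \tag{3.3}$$

Finally, if $S=K^*K$, then on $\mathcal G$,

$$\|Kc_j\|^2\le1+\eta\|c_j\|^2. \tag{3.4}$$

### 3.3. Main result for Hermitian pairs

Given $E$ and $R$, write $\sum_{\rm in}$ for a sum over the real eigenvalues with $|\lambda_j-E|<R$, and $\sum_{\rm out}$ for a sum over the other real eigenvalues.

**Theorem 3.3.** *Let $H$ be Hermitian, let $S=K^*K$ for an arbitrary matrix $K$, and suppose that Assumption 3.1 holds. Let $|E|\le1$ be real, and suppose that $(H-ES)x=K^*e$ for deterministic vectors $x,e$. For $0<R\le1$, put*

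$$\alpha_j=x^*\widetilde Sc_j,\qquad \Gamma=r\rho\eta^2[x]^2,\qquad \Lambda=\log(3/R).$$

*There is an event $\mathcal E\subseteq\mathcal G$ with $\mathbb P(\mathcal G\setminus\mathcal E)\le24\nu R\Lambda$ on which every eigenvalue within $R$ of $E$ is real and has $c_j^*\widetilde Sc_j=1$. Moreover,*

$$\mathbb E\Big[\,\Big|\sum_{\rm in}|\alpha_j|^2-x^*Sx\Big|+\sum_{\rm out}|\alpha_j|^2;\ \mathcal E\Big]\le C\Big(\frac{\Gamma\Lambda}R+\frac{\nu\|e\|^2}{R^2}\Big). \tag{3.5}$$

When $\nu R\Lambda$ is small and the right side of (3.5) is much less than $x^*Sx$, nearly all the weight of $x$ is carried by real eigenvalues within $R$ of $E$. No gap is assumed, either for $(H,S)$ or for $S$.

*Proof.* *Step 1: a definite comparison pair.* Define

$$A=\widetilde H-E\widetilde S,\quad B=S+\eta I,\quad A'=B^{-1/2}AB^{-1/2},\quad D=|A'|+RI,$$

and $Z_l=\|D^{-1/2}B^{-1/2}V_l\|_F^2$. If $(\mu_i,y_i)$ are the $B$-orthonormal eigenpairs of $(A,B)$, then

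$$Z_l=\sum_i\frac{\|V_l^*y_i\|^2}{|\mu_i|+R}.$$

The terms with $|\mu_i|>1$ total at most $\operatorname{tr}(V_l^*B^{-1}V_l)\le r/\eta\le r\rho$. By Lemma 3.2, the other terms have total expectation at most $2r\rho\log(1+1/R)$. Hence

$$\mathbb EZ_l\le3r\rho\Lambda. \tag{3.6}$$

Let $\mathcal E=\mathcal G\cap\{8\eta R\sum_lZ_l\le1\}$. Markov's inequality gives the stated bound on $\mathbb P(\mathcal G\setminus\mathcal E)$.

Write $B^{-1/2}\widetilde SB^{-1/2}=I-Q$. On $\mathcal G$ we have $0\preceq Q\preceq2\eta B^{-1}\preceq2I$. Also $\sum_lZ_l=\operatorname{tr}(D^{-1/2}B^{-1}D^{-1/2})$. Therefore, on $\mathcal E$,

$$\|I-Q\|\le1,\qquad Q\preceq D/(4R). \tag{3.7}$$

*Step 2: local definiteness.* Work on $\mathcal E$. Let $|\zeta|\le R$ and $f=(A'-\zeta(I-Q))y$. Put

$$Y=\|D^{1/2}y\|,\qquad F=\|D^{-1/2}f\|,\qquad q=y^*(I-Q)y .$$

Taking the inner product of $f$ with $\operatorname{sgn}(A')y$ gives $y^*|A'|y\le YF+R\|y\|^2$. By (3.7),

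$$Y^2\le YF+2R\|y\|^2\le YF+2Rq+Y^2/2 .$$

Rearranging this, and separately taking the imaginary part of $y^*f$, we obtain

$$Y^2\le2YF+4Rq,\qquad |\operatorname{Im}\zeta|\,|q|\le YF.$$

If $f=0$ and $y\ne0$, then $q>0$ and $\zeta$ is real. This proves the assertion about the eigenvalues near $E$. For nonreal $\zeta$, the two inequalities give $Y\le6RF/|\operatorname{Im}\zeta|$. In particular,

$$|x^*A(A-\zeta\widetilde S)^{-1}Ax|\le\frac{6RZ}{|\operatorname{Im}\zeta|},\qquad Z=\|D^{-1/2}B^{-1/2}Ax\|^2. \tag{3.8}$$

We have $Ax=(\Delta_H-E\Delta_S)x+K^*e$ and $\|B^{-1/2}K^*\|\le1$. On $\mathcal G$, it follows that

$$Z^{1/2}\le2\eta\sum_lZ_l^{1/2}\|V_l^*x\|+\|e\|/\sqrt R .$$

Cauchy–Schwarz and (3.6) then give

$$\mathbb E[Z;\mathcal G]\le24\Gamma\Lambda+2\|e\|^2/R. \tag{3.9}$$

*Step 3: the weight inside.* Expanding $\zeta\widetilde S=A-(A-\zeta\widetilde S)$ on both sides of the inverse yields

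$$x^*\widetilde S(A-\zeta\widetilde S)^{-1}\widetilde Sx=-\frac{x^*\widetilde Sx}{\zeta}-\frac{x^*Ax}{\zeta^2}+\frac{x^*A(A-\zeta\widetilde S)^{-1}Ax}{\zeta^2}.$$

On $\mathcal E$, the poles of the left side in $|\zeta|\le R$ are simple. They lie at the points $\lambda_j-E$ and have residues $-|\alpha_j|^2$.

Multiply by $1-\zeta^2/R^2$ and integrate over $|\zeta|=R$. This factor cancels any poles at $\pm R$, has zero derivative at the origin, and has modulus $2|\operatorname{Im}\zeta|/R$ on the circle. The residue theorem and (3.8) give

$$\Big|\sum_{\rm in}|\alpha_j|^2\Big(1-\frac{(\lambda_j-E)^2}{R^2}\Big)-x^*\widetilde Sx\Big|\le\frac{12Z}R. \tag{3.10}$$

*Step 4: the tails.* Since $(\lambda_j-E)\alpha_j=x^*Ac_j$,

$$\mathcal T:=\sum_j|\alpha_j|^2\min\Big\{1,\frac{(\lambda_j-E)^2}{R^2}\Big\}=\sum_j\frac{|x^*(\Delta_H-E\Delta_S)c_j+e^*Kc_j|^2}{\max\{R,|\lambda_j-E|\}^2}.$$

The function $\max\{R,|\lambda-E|\}^{-2}$ has integral $4/R$. By (3.2)–(3.4),

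$$\mathbb E[\mathcal T;\mathcal G]\le\frac{24\Gamma}R+3\|e\|^2\Big(\frac n{R^2}+\frac{4\nu}R\Big).$$

By (3.10), the random variable in (3.5) is at most $\mathcal T+12Z/R+\eta\|x\|^2$ on $\mathcal E$. Now use (3.9), $\eta\|x\|^2\le\Gamma$, and $n\le\nu$. ∎

## 4. Analysis of QSD without Thresholding

We return to the pair (1.1). Let $\Sigma$ be the set of eigenvalues of $\widehat H$ on whose eigenspaces $\varphi_0$ has a nonzero projection. Fix any $E\in\Sigma$, let $\Pi$ be its spectral projector, and put $p=\|\Pi\varphi_0\|^2$.

**Theorem 4.1.** *There are absolute constants $C_1,c_1>0$ with the following property. Let the noise satisfy Assumption 3.1 in Model A or Model B. Suppose that $\operatorname{dist}(E,\Sigma\setminus\{E\})\ge\Delta E$, where $0<\Delta E\le1$. For $\delta,\tau\in(0,1)$, define*

$$\omega=\max\Big\{\frac{r\rho\eta^2}n,\ e^{-n\Delta E/100}\Big\},\qquad L=\log\frac1\omega,\qquad R=\frac{C_1\omega L^3}{\delta\tau},$$

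*and assume*

$$L\ge1,\qquad \omega L^4\le\frac{c_1(\delta\tau)^2}{\rho\eta\,n^2}. \tag{4.1}$$

*Let $\Omega=\{\lambda\in[-2,2]:\operatorname{dist}(\lambda,\Sigma\setminus\{E\})\ge\Delta E/2\}$. Then $R\le n^{-2}$, and the following hold with probability at least $\mathbb P(\mathcal G)-\delta$.*

1. *The weight near $E$ is correct: $\big|(\sum_{\rm in}w_j)^{1/2}-\sqrt p\big|\le\sqrt\tau$.*
2. *The other real eigenvalues in $\Omega$ have total weight at most $\tau$.*
3. *The vector $\widetilde c=\sum_{\rm in}c_jc_j^*\widetilde Se_0$ satisfies $\|K\widetilde c-\Pi\varphi_0\|\le\sqrt\tau$.*

We sum over a window because, at an interior energy, a polluting Ritz value can lie close to $E$ and share its weight.

**Corollary 4.2.** *Let $E_0<\dots<E_{J-1}$ be the lowest points of $\Sigma$. Suppose that each has $p\ge p_*$ and satisfies the hypotheses of Theorem 4.1 with the same $\Delta E$ and $\delta$ and with $\tau=p_*/16$. With probability at least $\mathbb P(\mathcal G)-J\delta$, the first $J$ outputs of Algorithm 1 satisfy*

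$$|\widetilde E_i-E_i|<R=\frac{16C_1\omega L^3}{\delta p_*}.$$

*Proof.* Apply Theorem 4.1 at each $E_i$. Each window $(E_i-R,E_i+R)$ has weight at least $9p_*/16$.

The interval $[-2,E_0-R]$ has weight at most $\tau$. Each interval $[E_{i-1}+R,E_i-R]$ is covered by the sets $\Omega$ belonging to $E_{i-1}$ and $E_i$, so it has weight at most $2\tau<p_*/2$. Thus the running sum reaches $p_*/2$ inside each window and never between windows.

Finally, $R\le n^{-2}$ and $\Delta E\ge100/n$. A skip of length $1/n$ therefore leaves the current window without reaching the next. ∎

In Model B, (3.1) gives $r\rho\eta^2/n=4\sigma\log(8n/\delta)/\sqrt n$, which proves Informal Theorem 1.2.

In Model A the noise term is $\rho\eta^2$. This model accommodates shot noise after a small dithering. Suppose $\widetilde H_{00}$ is an average of $N$ independent signs whose mean is bounded away from $\pm1$. Adding a uniform variable on $[-1/N,1/N]$ gives $\rho=O(\sqrt N)$. Dithering the other measured numbers independently ensures distinct roots.

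### 4.1. Approximation in the Krylov space

We need an approximate eigenvector and an approximate resolvent on its complement, both with controlled coefficients. For $v\in\mathbb C^n$, write $\widehat v(\theta)=\sum_jv_je^{ij\theta}$, so that $Kv=\widehat v(\widehat H)\varphi_0$.

**Lemma 4.3.** *Assume the hypotheses of Theorem 4.1, with $c_1\le1$. There are a vector $x$ with $\|x\|\le1$ and a continuous function $u:\Omega\to\mathbb C^n$ such that*

$$\|Kx-\Pi\varphi_0\|\le\omega^2,\qquad [x]^2\le CL^2/n,$$

$$\|K(e_0-x)-(\widehat H-\lambda)Ku(\lambda)\|\le C\omega^2,\qquad [u(\lambda)]^2\le CnL^4 .$$

*Proof.* It suffices to treat the norm of Model B,

$$[v]=M^{-1/2}\sum_l|\widehat v(\theta_l)|,\qquad M=2n-1,$$

because it dominates the Euclidean norm used in Model A.

The hypotheses give $n\ge100$, $\omega\le n^{-2}$, and $\log n\le L$. Put $m=\lfloor k/3\rfloor\ge n/7$ and $a=50L/n\le\Delta E/2$. By [6, Lemma 3.3 and Proposition 3.4], there is a trigonometric polynomial $h$ of degree at most $m$ with $h(0)=1$, $|h|\le1$, and

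$$|h(\theta)|\le2(1+a)^{-m}\quad\text{for }a\le|\theta|\le\pi .$$

Here $2(1+a)^{-m}\le2e^{-an/14}\le\omega^2$.

Define $x$ by $\widehat x(\theta)=h(\theta-E)$. Then $\|x\|\le1$ by Parseval's identity, and $\|Kx-\Pi\varphi_0\|\le\omega^2$. At most $CL$ grid points lie within $a$ of $E$ modulo $2\pi$. Hence $[x]\le M^{-1/2}(CL+M\omega^2)\le CL/\sqrt n$.

To construct $u$, we first interpolate $t\mapsto e^{it\theta}$ at the nodes $1-m,\dots,m$:

$$I_t(\theta)=\sum_{j=1-m}^m\ell_j(t)e^{ij\theta},\qquad0\le t\le1,$$

where the $\ell_j$ are the Lagrange basis polynomials. The Hermite–Genocchi remainder formula gives

$$|I_t(\theta)-e^{it\theta}|\le\frac{(m!)^2}{(2m)!}\le2^{-m}\le\omega^2\quad\text{for }|\theta|\le1. \tag{4.2}$$

To bound the basis polynomials, pair the nodes $b$ and $1-b$. We have $|t-b||t-1+b|\le(b-\tfrac12)^2$. Log-convexity of the gamma function gives $\prod_{b=1}^m(b-\tfrac12)^2\le m!(m-1)!/\pi$. For $1\le j\le m$, the denominator of $\ell_j$ has modulus $(m-j)!(m+j-1)!\ge m!(m-1)!$. Therefore

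$$|\ell_j(t)|\le\frac{j}{\pi(j-\frac12)^2}\le\frac2j,$$

and the same bound holds for $\ell_{1-j}$. It follows that $|I_t(\theta)|\le C\log n$ for all real $\theta$.

Now set

$$g(\theta)=(1-h(\theta-E))(1-h(\theta-\lambda)),\qquad g_1(\theta)=\frac{g(\theta)}{e^{i(\theta-\lambda)}-1}.$$

Since $g(\lambda)=0$, the function $g_1$ is a trigonometric polynomial of degree at most $2m$. Define $u=u(\lambda)$ by

$$\widehat u(\theta)=i\,g_1(\theta)\int_0^1e^{-it\lambda}I_t(\theta)\,dt .$$

This has degree at most $3m\le k$.

Since $|g|\le4$, Bernstein's inequality gives $|g_1(\theta)|\le C\min\{n,1/\operatorname{dist}(\theta-\lambda,2\pi\mathbb Z)\}$. Summing over the grid yields $[u]\le C\sqrt n\log^2n$.

For $\theta\in\Sigma$ we have $|\theta-\lambda|\le3<\pi$, and so $|(\theta-\lambda)g_1(\theta)|\le2\pi$. By (4.2),

$$|(\theta-\lambda)\widehat u(\theta)-g(\theta)|\le2\pi\omega^2.$$

Finally, $g(\theta)-(1-\widehat x(\theta))$ vanishes at $E$ and has modulus at most $2\omega^2$ on the rest of $\Sigma$. This proves the remaining estimate. ∎

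### 4.2. Proof of Theorem 4.1

We will take $C_1\ge1$ large and then $c_1\le1/C_1$ small. Condition (4.1) then gives $\omega\le R\le n^{-2}$. In particular, the window about $E$ lies in $\Omega$, and $\Lambda\le3L$. In both models, $\nu\le2n\rho\eta$.

Take $x$ and $u$ from Lemma 4.3. Split the weight as

$$w_j=|\alpha_j+\alpha_j'|^2,\qquad \alpha_j=x^*\widetilde Sc_j,\qquad \alpha_j'=(e_0-x)^*\widetilde Sc_j .$$

Theorem 3.3 controls the $\alpha_j$. It applies with $e=(\widehat H-E)Kx$, for which $\|e\|\le2\omega^2$, and with $\Gamma\le C\omega L^2$.

For $\lambda_j\in\Omega$, Lemma 4.3 and the equation $(H-\lambda_jS)c_j=-(\Delta_H-\lambda_j\Delta_S)c_j$ give

$$|\alpha_j'|\le|(e_0-x)^*\Delta_Sc_j|+|u(\lambda_j)^*(\Delta_H-\lambda_j\Delta_S)c_j|+C\omega^2\|Kc_j\| .$$

Since $[e_0-x]^2\le8n$, the estimates (3.2)–(3.4) yield

$$\mathbb E\Big[\sum_{\lambda_j\in\Omega}|\alpha_j'|^2;\mathcal G\Big]\le C(\omega n^2L^4+\nu\omega^4). \tag{4.3}$$

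Collect the errors in one random variable:

$$\mathcal X=\Big|\sum_{\rm in}|\alpha_j|^2-x^*Sx\Big|+\sum_{\rm out}|\alpha_j|^2+\sum_{\lambda_j\in\Omega}|\alpha_j'|^2+\eta\sum_{\rm in}\|c_j\|^2+\eta\|x\|^2+\omega^4 .$$

By (3.2), (3.5), (4.3), and then (4.1),

$$\mathbb E[\mathcal X;\mathcal E]\le C\Big(\frac{\omega L^3}R+\omega n^2L^4+\nu R+\nu\omega^2\Big)\le C\Big(\frac1{C_1}+C_1c_1\Big)\delta\tau .$$

Also $\mathbb P(\mathcal G\setminus\mathcal E)\le C\nu RL\le CC_1c_1\delta$. Choose $C_1$ and $c_1$ so that, by Markov's inequality, the event $\mathcal E\cap\{\mathcal X\le\tau/100\}$ has probability at least $\mathbb P(\mathcal G)-\delta$. We work on this event.

Consecutive terms of the list

$$\Big(\sum_{\rm in}w_j\Big)^{1/2},\quad\Big(\sum_{\rm in}|\alpha_j|^2\Big)^{1/2},\quad\|Kx\|,\quad\sqrt p$$

differ by at most $\sqrt{\mathcal X}$. This proves the first claim and shows that $\sum_{\rm in}w_j\le2$. The weight in the second claim is at most $2\mathcal X\le\tau$.

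For the third claim, the eigenvectors in the window are $\widetilde S$-orthonormal on $\mathcal E$. Hence

$$(x-\widetilde c)^*\widetilde S(x-\widetilde c)=x^*\widetilde Sx-\sum_{\rm in}|\alpha_j|^2+\sum_{\rm in}|\alpha_j'|^2 .$$

Replace $\widetilde S$ by $S$ on both sides, using $\|\Delta_S\|\le\eta$ and $\|\widetilde c\|^2\le2\sum_{\rm in}\|c_j\|^2$. This gives $\|K(x-\widetilde c)\|^2\le4\mathcal X$. Therefore $\|K\widetilde c-\Pi\varphi_0\|\le3\sqrt{\mathcal X}\le\sqrt\tau$. ∎

## 5. Additional Results and Discussion

### 5.1. Identifying the eigenvalues of a singular pencil

Kressner and Šain Glibić [12] solve singular problems by adding a small random perturbation and keeping the well-conditioned eigenvalues. Theorem 2.1 leads to a guarantee for this strategy at a fixed noise level, in exact arithmetic.

Let $A-zB$ have normal rank $\varrho\ge1$. Put $\widetilde A=A+\sigma G_0$ and $\widetilde B=B+\sigma G_1$, with independent standard complex Gaussian matrices $G_0,G_1$. The perturbed eigenvalues are almost surely simple. For such an eigenvalue $\widetilde\lambda$, with unit right and left eigenvectors $\widetilde x,\widetilde y$, set $\widetilde\gamma=|\widetilde y^*\widetilde B\widetilde x|$.

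**Theorem 5.1.**

1. *Let $\lambda$ and $\gamma$ be as in Informal Theorem 1.1, and suppose that $t\ge1$ and $R=t\sigma\sqrt n/\gamma\le1$. With probability at least $1-C/t$, some perturbed eigenvalue satisfies $|\widetilde\lambda-\lambda|\le R$ and $\widetilde\gamma\ge\gamma/(t^2n)$.*
2. *Let $\eta=\sigma\max_i\|G_i\|$. If $|\widetilde\lambda|\le2$ and $\widetilde\gamma\ge2\eta$, then the $\varrho$th largest singular value of $A-\widetilde\lambda B$ is at most $12\eta\|B\|/\widetilde\gamma$.*

Thus a surviving eigenvalue has a condition number bounded independently of $\sigma$. Conversely, a well-conditioned perturbed eigenvalue marks a point where the original pencil nearly loses rank.

*Proof.* For the first part, we combine Theorem 2.1 with the area argument of Banks, Kulkarni, Mukherjee, and Srivastava [3]. By (2.1), for each row index $a$ and each open disc $U$,

$$\mathbb E\,\operatorname{area}\{z\in U:\|e_a^T(\widetilde A-z\widetilde B)^{-1}\|>T\}\le\frac{2\operatorname{area}(U)}{\sigma^2T^2}.$$

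As $T\to\infty$, each eigenvalue in $U$ contributes an area asymptotic to $\pi|\widetilde x_a|^2/(\widetilde\gamma T)^2$. Apply Fatou's lemma, sum over $a$, and let $U$ decrease to $\mathbb D$. We obtain

$$\mathbb E\sum_{\widetilde\lambda\in\mathbb D}\widetilde\gamma^{-2}\le\frac{2nR^2}{\sigma^2}=\frac{2t^2n^2}{\gamma^2}.$$

So, with probability at least $1-2/t^2$, every eigenvalue in $\mathbb D$ has $\widetilde\gamma\ge\gamma/(t^2n)$. By Theorem 2.1 with $s=1$, there is an eigenvalue in $\mathbb D$ with probability at least $1-C/t$.

For the second part, call the singular value $g$ and suppose that $g>0$. Let $x_0,y_0$ be the orthogonal projections of $\widetilde x,\widetilde y$ onto the right and left kernels of $A-\widetilde\lambda B$. The residuals of $\widetilde x,\widetilde y$ are at most $3\eta$, so each vector is within $3\eta/g$ of its projection.

The rank is constant near $\widetilde\lambda$, so $x_0$ extends to an analytic null vector $x(z)$. Differentiating $(A-zB)x(z)=0$ gives $y_0^*Bx_0=0$. Therefore $\widetilde\gamma\le\eta+6\eta\|B\|/g$, and the claim follows from $\widetilde\gamma\ge2\eta$. ∎

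### 5.2. Comparison with thresholding

Our results are consistent with the negative experiments in [6]. The least eigenvalue of the raw pencil may well be spurious; Theorem 4.1 says that it then carries little weight. Proposition 2.3 also shows that heavy tails are a real feature of untruncated pencils. For high confidence, one should take a median over independent runs at a fixed $\delta$.

The scale $\sigma/\sqrt n$ in Model B is the natural one for a Rayleigh quotient. If $\varphi_0$ is an eigenvector, then $S=vv^*$ with $\|v\|^2=n$. The first-order error at $x=v/n$ is $x^*(\Delta_H-E\Delta_S)x$, whose standard deviation is of order $\sigma/\sqrt n$. We do not claim optimality among all estimators. Methods that fit the phases in $S$ can achieve $n^{-3/2}$ scaling under other hypotheses [5].

## 6. Conclusions

Under entrywise Gaussian noise, the condition number of an eigenvalue controls its survival on both sides of the distance to singularity. For QSD with small random noise and separated target levels, the untruncated pencil contains the energies, overlaps, and eigenvectors. The energies can be selected by weight without an estimate of the noise.

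Several questions remain. Theorem 2.1 provides one eigenvalue in each disc and does not count multiplicities in a cluster. It also does not cover rounding errors, which were Wilkinson's original concern and are not Gaussian. The factor $n^2$ in (4.1) and the logarithmic powers in Theorem 4.1 may be improvable. Finally, this article is theoretical, and Algorithm 1 has yet to be compared numerically with a well-tuned threshold.
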